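\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\PH}{$(\mathcal{P}_{\mathcal{H}})$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Conv}{Conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\par\noindent{\it Proof.}}{\hfill $\Box$\par\medskip}

\begin{document}

\title{A one-penalty approach to the hybrid maximum principle for continuous piecewise affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a control system obtained by affine interpolation on a simplicial mesh, to be steered to a target in free time with a $C^1$ running cost. We give a short, self-contained proof of the hybrid maximum principle that Dumas and Rondepierre stated for this problem. Their statement needs two corrections, which we show to be necessary: the cost carries a multiplier that may vanish, and the adjoint equation is an inclusion where the Hamiltonian has no derivative. So corrected, the principle holds for measurable controls, with no assumption on the transitions. It is a case of Clarke's nonsmooth maximum principle, which we do not use. Instead, a single norm measures the violation of both the dynamics and the final condition. The adjoint vector is a limit of normalized residuals, and the minimum condition, the adjoint equation and nontriviality come from three substitutions into one inequality.
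\end{abstract}

\section{Introduction}
Piecewise affine models make nonlinear control problems accessible to explicit computation. Dumas and Rondepierre \cite{DR} build such a model by interpolating a vector field on a mesh of the state and control space. The result is a hybrid automaton whose continuous state obeys
\begin{equation}
\left\{
\begin{array}{l}
\dot X(t)=f_h(X(t),u(t))\\
X(0)=X_0,
\end{array}
\right.\label{syst}
\end{equation}
with a measurable control $u$ taking values in a compact convex polytope $\U_m\subset\R^m$. The state must reach a target $\target_f\subset\R^n$ at a free time $t_f$, at the least cost
\begin{equation}
J(X,u)=\int_0^{t_f} l(X(t),u(t))\,dt.\label{cost}
\end{equation}
Their analysis of optimal trajectories rests on a hybrid maximum principle \cite[Theorem 1]{DR}. Two classes of methods lead to results of this kind.

The first class treats the modes of the automaton separately and joins the adjoint vectors at the transitions. This is the route of \cite{DR}, where the principle is adapted from a general theorem of Riedinger, Iung and Kratz \cite{RIK}. Dmitruk and Kaganovich \cite{DK} give a simple reduction of smooth hybrid problems to the classical principle \cite{PBGM}, which in turn has elementary proofs for differentiable data \cite{Korytowski,DO,Ioffe20}. However, $f_h$ is in general not differentiable even within one mode, and the extremals described in \cite{DR} run along faces of the mesh.

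The second class regards (\ref{syst}) as one Lipschitz system, to which Clarke's nonsmooth maximum principle applies \cite{Clarke76,Clarke83}. All the difficulty then lies in that theorem. The simplest proofs of it known to us have several stages. Proofs by decoupling \cite{Clarke93} first treat a free endpoint, by a penalization and a passage to the limit, and then recover the endpoint constraint by a second penalization and a second limit; see \cite{Vinter,BV} for this scheme. Ioffe's proof \cite{Ioffe19}, which also covers state constraints, reduces the problem to unconstrained ones by means of finite families of controls, a relaxation theorem and a metric regularity estimate, and then applies subdifferential calculus.

In this paper we penalize the dynamics and the final condition together, by one Hilbert norm. One application of Ekeland's principle gives an explicit approximate adjoint vector $p$ with
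$$|p(T)|^2+\int_0^T|\dot p|^2dt=1,$$
and one passage to the limit ends the proof. No perturbed differential equation is solved or linearized, and no approximate trajectory has to be corrected into a true one. We use no packets of needle variations, fixed point theorem, relaxation, smoothing or subdifferential calculus, and the transitions need no separate treatment.

The individual devices are known. The closest earlier work is the decoupling method just cited, from which we take the auxiliary control tied to the state by a quadratic penalty; quadratic penalization of dynamics goes back at least to \cite{Bal}. The variational principle and the distance between controls are Ekeland's \cite{Ekeland}. Square-root penalties are a standard way to normalize endpoint multipliers \cite{LY}, and the use of the speed of time as a control is due to Dubovitskii and Milyutin \cite{DM}. Our contribution is to put the decoupling term under the same square root as the endpoint term, which merges the stages of the earlier proofs into one.

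Read literally, \cite[Theorem 1]{DR} is false. It gives the cost the coefficient $1$ in the Hamiltonian, which is impossible for some linear minimum time problems. It also uses a derivative of the Hamiltonian that may fail to exist along the whole optimal trajectory. We prove all its conclusions, with no added hypothesis, after the two usual corrections: the coefficient is $0$ or $1$, and a generalized gradient replaces the derivative where the latter does not exist. For calm problems we recover the coefficient $1$.

Section \ref{sec:model} describes the model. Section \ref{sec:core} contains the penalization argument. In section \ref{sec:hmp} we deduce the hybrid maximum principle, add two complements, and show on examples that both corrections are needed.

\section{Hybrid model and optimal control problem}\label{sec:model}
In this section we fix the assumptions and explain how the Hamiltonian is differentiated on the faces of the mesh. Throughout, $|\cdot|$ is the Euclidean norm.

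\subsection{Piecewise affine dynamics}
Let $(\Delta_i)$ be a simplicial mesh of $\R^n\times\U_m$. Its cells are closed simplices, two cells meet in a common face or not at all, and a bounded set meets finitely many cells. On $\Delta_i$,
$$f_h(X,u)=A_iX+B_iu+c_i$$
is the affine map that interpolates a given field $f$ at the vertices. Two such maps agree at the vertices of a common face, hence on that face, so $f_h$ is well defined. Cutting a segment into pieces that each lie in one cell shows that $f_h$ is Lipschitz on bounded sets.

The modes of the automaton correspond to the projections $D_q$ of the cells on $\R^n$. A transition is a passage of $X$ from one $D_q$ to another, without reset. Problem \PH{} is to minimize (\ref{cost}) over all $t_f>0$ and all solutions of (\ref{syst}) with $X(t_f)\in\target_f$. We assume:
$$(A_1)\qquad\mbox{\it $l$ is of class $C^1$ on $\R^n\times\U_m$, and $\target_f$ is closed and convex.}$$
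This covers the setting of \cite{DR}, where $l$ is $C^1$ and $\target_f$ is a polytope. For a constant $\lambda^0\geq0$, the Hamiltonian is
$$H_h(X,u,\lambda)=\lambda^0\,l(X,u)+\lambda^\top f_h(X,u).$$

\subsection{Derivatives on the faces of the mesh}
From nonsmooth analysis we need only a definition \cite{Clarke83}.
\begin{definition}
Let $\varphi$ be a real function, Lipschitz near $x$. Its generalized directional derivative and generalized gradient at $x$ are
$$\varphi^\circ(x;\theta)=\limsup_{y\to x,\ s\downarrow0}\frac{\varphi(y+s\theta)-\varphi(y)}{s},\qquad
\partial\varphi(x)=\{\gamma~;~\forall\theta,\ \gamma^\top\theta\leq\varphi^\circ(x;\theta)\}.$$
\end{definition}
If $\varphi$ is $L$-Lipschitz near $x$, then $\theta\mapsto\varphi^\circ(x;\theta)$ is $L$-Lipschitz and the elements of $\partial\varphi(x)$ have norm at most $L$. If $\varphi$ is $C^1$ near $x$, then $\partial\varphi(x)=\{\nabla\varphi(x)\}$. We write $\partial_XH_h$ for the generalized gradient of $H_h$ in $X$, with $u$ and $\lambda$ fixed.

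\begin{lemma}\label{lem:gradient}
If $H_h(\cdot,u,\lambda)$ is differentiable at $X$, then its gradient is the only element of $\partial_XH_h(X,u,\lambda)$. In all cases,
$$\partial_XH_h(X,u,\lambda)\subset\lambda^0\nabla_Xl(X,u)+\Conv\{A_i^\top\lambda~;~(X,u)\in\Delta_i\}.$$
\end{lemma}
\begin{proof}
Let $\varphi(Y)=\lambda^\top f_h(Y,u)$. A small neighborhood of $(X,u)$ meets only cells that contain $(X,u)$. Since the cells are convex, $\varphi$ is affine on every segment from $X$ to a nearby point. If $\varphi$ is differentiable at $X$, it is therefore affine near $X$, and $H_h(\cdot,u,\lambda)$ is $C^1$ there.

In general, cut the segment $[Y,Y+s\theta]\times\{u\}$ along the cells. For $Y$ near $X$ and $s$ small, $(\varphi(Y+s\theta)-\varphi(Y))/s$ is then an average of numbers $\lambda^\top A_i\theta$ with $(X,u)\in\Delta_i$. So $\varphi^\circ(X;\theta)$ is at most their maximum, which is the support function of the convex hull above.
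\end{proof}

\section{Necessary conditions at the boundary of the attainable set}\label{sec:core}
In this section we leave the cost aside and study a trajectory that ends in a convex set whose translates in one direction cannot be reached. Optimal trajectories will be a special case. Our tool is the following principle \cite{Ekeland}, whose short proof is recalled in appendix \ref{apdx}.

\begin{lemma}[Ekeland]\label{lem:ekeland}
Let $(\mathcal M,d)$ be a complete metric space, $\Phi:\mathcal M\to[0,\infty[$ a continuous function, $\bar\xi\in\mathcal M$ and $\delta>0$. There exists $\xi\in\mathcal M$ such that
$$\Phi(\xi)+\delta\,d(\xi,\bar\xi)\leq\Phi(\bar\xi)\quad\mbox{ and }\quad\forall\xi'\in\mathcal M,\ \ \Phi(\xi)\leq\Phi(\xi')+\delta\,d(\xi',\xi).$$
\end{lemma}

\subsection{Statement for Lipschitz systems}
Let $T>0$, let $\Omega\subset\R^N$ be a closed ball, $z_0\in\Omega$, and let $W$ be a compact subset of a Euclidean space. We consider a field $g_t(z,w)\in\R^N$ such that:
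$$(A_2)\qquad\begin{array}{l}
\mbox{\it $g$ is bounded on $[0,T]\times\Omega\times W$, measurable in $t$,}\\
\mbox{\it continuous in $(z,w)$ and $L$-Lipschitz in $z$.}
\end{array}$$
A \emph{trajectory} is a measurable pair $(z,w):[0,T]\to\Omega\times W$ satisfying $z(t)=z_0+\int_0^tg_s(z(s),w(s))\,ds$ for all $t$.

\begin{proposition}\label{prop:core}
Assume $(A_2)$. Let $(\bar z,\bar w)$ be a trajectory such that $\bar z$ stays in the interior of $\Omega$, let $C$ be a closed convex set containing $\bar z(T)$, and let $e$ be a unit vector. Suppose that no trajectory ends in $C-\varepsilon e$, for any $\varepsilon>0$. Then there is a Lipschitz, nowhere vanishing function $p:[0,T]\to\R^N$ such that:
\begin{enumerate}
\item[(a)] $p(t)^\top g_t(\bar z(t),\bar w(t))=\min\limits_{w\in W}p(t)^\top g_t(\bar z(t),w)$ for almost all $t$;
\item[(b)] $-\dot p(t)\in\partial\varphi_t(\bar z(t))$ for almost all $t$, where $\varphi_t(z)=p(t)^\top g_t(z,\bar w(t))$;
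\item[(c)] $p(T)^\top(x-\bar z(T))\leq0$ for all $x\in C$.
\end{enumerate}
\end{proposition}

\subsection{Proof by a single penalty}

\paragraph{$1^{st}$ step: approximate minimization of the residual.}
Let $\mathcal M$ be the set of \emph{all} measurable pairs $\xi=(y,w):[0,T]\to\Omega\times W$, up to equality almost everywhere. We give it the distance
$$d(\xi,\xi')=\int_0^T\rho(\xi(t),\xi'(t))\,dt,\qquad\rho\big((y,w),(y',w')\big)=|y-y'|+\mathbf 1_{w\neq w'}.$$
This space is complete. Indeed, if $\sum_jd(\xi_j,\xi_{j+1})<\infty$, then for almost all $t$ the sequence $y_j(t)$ converges and $w_j(t)$ is eventually constant, and dominated convergence applies. For $\xi\in\mathcal M$ we define
$$z_\xi(t)=z_0+\int_0^tg_s(y(s),w(s))\,ds.$$
By $(A_2)$, $\sup|z_\xi-z_{\xi'}|\leq\max(L,2\sup|g|)\,d(\xi,\xi')$.

For $k\geq1$, let $\delta_k=2^{-k}$, $C_k=C-\delta_k^2e$ and
\begin{equation}
\Phi_k(\xi)=\left(\dist(z_\xi(T),C_k)^2+\int_0^T|z_\xi-y|^2dt\right)^{1/2}.\label{penalty}
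\end{equation}
The function $\Phi_k$ is continuous, because $\Omega$ is bounded. It never vanishes, because $\Phi_k(\xi)=0$ would make $(z_\xi,w)$ a trajectory ending in $C_k$. At $\bar\xi=(\bar z,\bar w)$ it is at most $\delta_k^2$. Lemma \ref{lem:ekeland} with $\delta=\delta_k$ thus provides $\xi_k=(y_k,w_k)$ with
$$0<r_k:=\Phi_k(\xi_k)\leq\delta_k^2,\qquad d(\xi_k,\bar\xi)\leq\delta_k.$$
Hence $z_k:=z_{\xi_k}$ tends uniformly to $\bar z$. Since $\sum_k\delta_k<\infty$, we also have, for almost all $t$:
\begin{equation}
y_k(t)\to\bar z(t),\qquad w_k(t)=\bar w(t)\mbox{ for all large }k.\label{conv}
\end{equation}
Let $b_k$ be the point of $C_k$ nearest to $z_k(T)$. The approximate adjoint vector is the normalized residual
$$p_k(t)=\frac1{r_k}\left(z_k(T)-b_k+\int_t^T(z_k-y_k)\,ds\right).$$
By construction,
\begin{equation}
y_k-z_k=r_k\,\dot p_k\quad\mbox{ and }\quad|p_k(T)|^2+\int_0^T|\dot p_k|^2dt=1.\label{unit}
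\end{equation}

\paragraph{$2^{nd}$ step: a pointwise inequality.}
In this step $k$ is fixed and we omit it. We set
$$\Psi_t(y',w')=p(t)^\top g_t(y',w')+\frac{|z(t)-y'|^2}{2r}$$
and claim that, for each $\eta\in\mathcal M$,
\begin{equation}
\Psi_t(\xi(t))\leq\Psi_t(\eta(t))+\delta\,\rho(\eta(t),\xi(t))\quad\mbox{for almost all }t.\label{key}
\end{equation}
Let $\tilde\xi=(\tilde y,\tilde w)$ be equal to $\eta$ on an interval $E$ of length $\varepsilon$, and to $\xi$ elsewhere. The function $\zeta=z_{\tilde\xi}-z$ vanishes at $0$ and is uniformly $O(\varepsilon)$, while $\tilde y-y$ is bounded and vanishes outside $E$. Expanding the squares, then integrating by parts, we get
\begin{align*}
\Phi(\tilde\xi)^2-r^2&\leq|z(T)-b+\zeta(T)|^2+\int_0^T|z-\tilde y+\zeta|^2dt-r^2\\
&=2r\Big(p(T)^\top\zeta(T)-\int_0^T\dot p^\top\zeta\,dt\Big)\\
&\qquad+\int_E\big(|z-\tilde y|^2-|z-y|^2\big)dt+O(\varepsilon^2)\\
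&=2r\int_E\big(\Psi_t(\eta)-\Psi_t(\xi)\big)dt+O(\varepsilon^2),
\end{align*}
since $\dot\zeta=\mathbf 1_E\,(g_t(\eta)-g_t(\xi))$. On the other hand, lemma \ref{lem:ekeland} gives
$$\Phi(\tilde\xi)^2-r^2\geq2r\big(\Phi(\tilde\xi)-r\big)\geq-2r\delta\int_E\rho(\eta,\xi)\,dt.$$
We compare the two bounds, divide by $2r\varepsilon$ and shrink $E$ to a point. Lebesgue's differentiation theorem yields (\ref{key}).

\paragraph{$3^{rd}$ step: three choices of $\eta$.}
\emph{Compactness and nontriviality.} Take $\eta=(z_k,w_k)$, which belongs to $\mathcal M$ for large $k$. Inequality (\ref{key}) gives $|z_k-y_k|^2/(2r_k)\leq(L|p_k|+\delta_k)|z_k-y_k|$, that is,
\begin{equation}
|\dot p_k|\leq2(L|p_k|+\delta_k)\quad\mbox{almost everywhere.}\label{bound}
\end{equation}
By (\ref{unit}), $|p_k|\leq1+\sqrt T$. The $p_k$ are thus uniformly bounded and uniformly Lipschitz, and we pass to a subsequence that converges uniformly to a Lipschitz function $p$. If $p$ were identically zero, then by (\ref{bound}) both $|p_k(T)|^2$ and $\int_0^T|\dot p_k|^2dt$ would tend to $0$, whereas their sum is $1$. So $p\not\equiv0$.

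\medskip\noindent\emph{Minimum condition.} Take $\eta=(y_k,w)$ with $w\in W$ constant. Then (\ref{key}) gives
$$p_k^\top g_t(y_k,w_k)\leq p_k^\top g_t(y_k,w)+\delta_k.$$
By (\ref{conv}), $p^\top g_t(\bar z,\bar w)\leq p^\top g_t(\bar z,w)$ almost everywhere. Letting $w$ run through a countable dense subset of $W$ proves (a).

\medskip\noindent\emph{Adjoint inclusion.} Take $\eta=(y_k+r_k^2\theta,w_k)$ with $\theta\in\R^N$ constant. It belongs to $\mathcal M$ for large $k$, because $y_k=z_k+r_k\dot p_k$ tends to $\bar z$ in $L^\infty$. After division by $r_k^2$, (\ref{key}) reads
$$-\dot p_k^\top\theta\leq p_k^\top\,\frac{g_t(y_k+r_k^2\theta,w_k)-g_t(y_k,w_k)}{r_k^2}+\frac{r_k}2|\theta|^2+\delta_k|\theta|.$$
The quotient is bounded by $L|\theta|$, so the factor $p_k$ in front of it may be replaced by $p$ in the limit. By (\ref{conv}), for almost all $t$,
$$\beta(t):=\limsup_k\big(-\dot p_k(t)^\top\theta\big)\leq\varphi_t^\circ(\bar z(t);\theta).$$
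The $\dot p_k$ are uniformly bounded, so Fatou's lemma gives, on every interval $E$,
$$\int_E-\dot p^\top\theta\,dt=\lim_k\int_E-\dot p_k^\top\theta\,dt\leq\int_E\beta\,dt.$$
Hence $-\dot p(t)^\top\theta\leq\beta(t)\leq\varphi_t^\circ(\bar z(t);\theta)$ almost everywhere. Letting $\theta$ run through $\mathbb Q^N$ proves (b). In particular $|\dot p|\leq L|p|$, and since $p\not\equiv0$, Gronwall's lemma shows that $p$ vanishes nowhere.

\medskip
Finally, $b_k$ is the projection of $z_k(T)$ on the convex set $C_k$, so $p_k(T)^\top(x-\delta_k^2e-b_k)\leq0$ for all $x\in C$. As $|z_k(T)-b_k|\leq r_k$, we have $b_k\to\bar z(T)$, and (c) follows.\hfill$\Box$

\section{Optimality conditions for the hybrid control problem}\label{sec:hmp}
We now return to problem \PH. We first derive the maximum principle from proposition \ref{prop:core}. The complements and examples that follow are not needed for its proof.

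\subsection{Hybrid maximum principle}
\begin{theorem}[Hybrid maximum principle]\label{th:hmp}
Assume $(A_1)$, and let $(X,u)$ be optimal for \PH{} on $[0,t_f]$. There exist $\lambda^0\in\{0,1\}$ and a Lipschitz function $\lambda:[0,t_f]\to\R^n$, with $(\lambda^0,\lambda(t))\neq0$ for every $t$, such that for almost all $t$:
\begin{enumerate}
\item[i.] $H_h(X(t),u(t),\lambda(t))=\min\limits_{v\in\U_m}H_h(X(t),v,\lambda(t))$;
\item[ii.] $\dot X(t)=\dfrac{\partial H_h}{\partial\lambda}(X(t),u(t),\lambda(t))$;
\item[iii.] $-\dot\lambda(t)\in\partial_XH_h(X(t),u(t),\lambda(t))$, and in particular
$$\dot\lambda(t)^\top=-\frac{\partial H_h}{\partial X}(X(t),u(t),\lambda(t))$$
whenever this derivative exists;
\item[iv.] $H_h(X(t),u(t),\lambda(t))=0$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[v.] $\min_{v\in\U_m}H_h(X(t),v,\lambda(t))=0$ for every $t$. At each transition time $t_i$ we have $\lambda(t_i^+)=\lambda(t_i^-)$ and, whenever the limits $u(t_i^\pm)$ exist,
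$$H_h(X(t_i^+),u(t_i^+),\lambda(t_i^+))=H_h(X(t_i^-),u(t_i^-),\lambda(t_i^-))=0;$$
\item[vi.] $\lambda(t_f)^\top(Y-X(t_f))\leq0$ for all $Y\in\target_f$.
\end{enumerate}
\end{theorem}
\begin{proof}
We add the cost to the state and the speed of time to the control. Let $T=t_f$, $z=(x^0,Y)\in\R\times\R^n$, $w=(a,v)\in W=[\frac12,\frac32]\times\U_m$, and
\begin{equation}
g(z,w)=a\,\big(l(Y,v),f_h(Y,v)\big),\qquad z_0=(0,X_0).\label{extended}
\end{equation}
The optimal pair gives the trajectory $\bar z(t)=(\int_0^tl(X,u)\,ds,X(t))$, $\bar w=(1,u)$. Assumption $(A_2)$ holds on any closed ball $\Omega$, and we choose one that contains $\bar z$ in its interior. Let
$$C=\,]-\infty,J(X,u)]\times\target_f,\qquad e=(1,0).$$
For any trajectory of (\ref{extended}), the change of time $\tau(t)=\int_0^ta\,ds$ is bi-Lipschitz. So $(Y,v)\circ\tau^{-1}$ is a solution of (\ref{syst}), with endpoint $Y(T)$ and cost $x^0(T)$. By optimality, no trajectory ends in $C-\varepsilon e$ with $\varepsilon>0$. Proposition \ref{prop:core} thus provides $p=(\lambda^0,\lambda)$, and $p^\top g=aH_h$.

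Since $g$ does not depend on $x^0$, (b) in the directions $\pm e$ shows that $\lambda^0$ is constant. Condition (c) at $x=\bar z(T)-e$ gives $\lambda^0\geq0$, and we rescale $p$ so that $\lambda^0\in\{0,1\}$. Condition (c) at $x=(J(X,u),Y)$ gives vi. In the remaining directions, (b) and lemma \ref{lem:gradient} give iii. Condition (a) reads
$$H_h(X(t),u(t),\lambda(t))\leq a\,H_h(X(t),v,\lambda(t))\quad\mbox{for all }(a,v)\in W.$$
Taking $a=1$ gives i, and taking $v=u(t)$ with $a=\frac12$ and $a=\frac32$ gives iv. Item ii is equation (\ref{syst}). Lastly, $X$, $\lambda$, $H_h$ and $\min_vH_h$ are continuous, so v follows from i and iv.
\end{proof}

\begin{remark}
Items i to v correspond to the five conclusions of \cite[Theorem 1]{DR}. They hold for an arbitrary target, since $(X,u)$ remains optimal when $\target_f$ is replaced by $\{X(t_f)\}$. The trajectory may have infinitely many transitions, touch a guard tangentially or slide along it.
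\end{remark}

\subsection{Normal multipliers and affine feedback controls}
The computations of \cite[\S4.2]{DR} take $\lambda^0=1$ and differentiate the Hamiltonian along an affine feedback. Both forms are obtained by changing the data in the proof above. For the first one we use the classical calmness condition \cite{Clarke83}; other normality criteria, for smooth systems, can be found in \cite{TAT}.

\begin{proposition}[Calm problems]\label{prop:normal}
In theorem \ref{th:hmp}, suppose that there are $K,R>0$ such that
$$J(X',u')+K\dist(X'(t'),\target_f)\geq J(X,u)$$
for every solution $(X',u')$ of (\ref{syst}), on any interval $[0,t']$, with $|X'(t')-X(t_f)|\leq R$. Then one can take $\lambda^0=1$.
\end{proposition}
\begin{proof}
Replace $C$ by the closed convex set
$$C'=\{(x^0,Y)~;~|Y-X(t_f)|\leq R,\ \ x^0+K\dist(Y,\target_f)\leq J(X,u)\}.$$
By hypothesis no trajectory ends in $C'-\varepsilon e$. As $C'$ contains all points of the convex set $C$ near $\bar z(T)$, condition (c) for $C'$ implies (c) for $C$, and the conclusions of the theorem stand. In addition, $\bar z(T)+(-K|\theta|,\theta)\in C'$ for $|\theta|\leq R$, so (c) gives $|\lambda(t_f)|\leq K\lambda^0$. Since $p(T)\neq0$, this forces $\lambda^0>0$.
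\end{proof}

\begin{proposition}[Feedback form]\label{prop:feedback}
Let $F$ be a bounded measurable function on $[0,t_f]$ with values in the $m\times n$ matrices. Theorem \ref{th:hmp} and proposition \ref{prop:normal} remain true, with multipliers that may depend on $F$, when iii is replaced by the following condition. For almost all $t$, if $Y\mapsto(Y,u(t)+F(t)(Y-X(t)))$ maps a neighborhood of $X(t)$ into a cell $\Delta_i$, then
$$\dot\lambda(t)^\top=-\lambda^0\Big(\frac{\partial l}{\partial X}+\frac{\partial l}{\partial u}F(t)\Big)-\lambda(t)^\top\big(A_i+B_iF(t)\big),$$
where the derivatives of $l$ are taken at $(X(t),u(t))$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the nearest point projection on $\U_m$, which is $1$-Lipschitz. In the right-hand side of (\ref{extended}), replace $v$ by $\psi_t(Y,v)=\Pi(v+F(t)(Y-X(t)))$. The new field satisfies $(A_2)$. Each of its trajectories is a trajectory of (\ref{extended}) for the control $(a,\psi_t(Y,v))$, so proposition \ref{prop:core} still applies. Since $\psi_t(X(t),v)=v$, only (b) changes. At the times considered, $\varphi_t$ is $C^1$ near $\bar z(t)$, and (b) is the stated equation.
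\end{proof}
When $\lambda^0=1$ and $l$ does not depend on $u$, this is the adjoint equation used in \cite[\S4.2.1]{DR}.

\subsection{The linear spring: the cost multiplier may vanish}
We recall a classical example. Consider the minimum time problem ($l=1$) for
$$\dot x=y,\qquad\dot y=-x+u,\qquad|u|\leq1,$$
from $X_0=(2,0)$ to the origin. The field is linear, so $f_h=f$ for every mesh. Along any solution, $\frac d{dt}(x\cos t-y\sin t)=-u\sin t$. Reaching the origin at a time $t'\leq\pi$ therefore requires
$$2=\int_0^{t'}u\sin t\,dt\leq1-\cos t',$$
that is, $t'=\pi$. Hence $u\equiv1$, with $X(t)=(1+\cos t,-\sin t)$, is optimal on $[0,\pi]$.

Condition i gives $\lambda_2\leq0$, and iv gives $\lambda^0=\lambda_1\sin t+\lambda_2\cos t$. Letting $t\to0^+$, we find $\lambda^0=\lambda_2(0^+)\leq0$. So no piecewise absolutely continuous $\lambda$ satisfies i and iv with $\lambda^0=1$, contrary to the literal statement of \cite[Theorem 1]{DR}.

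\subsection{Sliding on a guard: the inclusion is needed}
Consider now the minimum time problem for
$$\dot x=u_1,\qquad\dot y=u_2-|x|,\qquad u\in[-1,1]^2,$$
from $X_0=(0,-1)$ to the origin. We take a mesh in which each cell lies on one side of $\{x=0\}$, such as the mesh of \cite[\S2.2]{DR}, so that again $f_h=f$. Since $\dot y\leq1$, the control $u\equiv(0,1)$, with $X(t)=(0,t-1)$, is optimal on $[0,1]$.

Conditions i and iv give $\lambda_1=0$ and $\lambda_2=-\lambda^0$. The only nontrivial multiplier is thus $\lambda^0=1$, $\lambda=(0,-1)$, for which $H_h((x,y),u(t),\lambda(t))=|x|$. This function is not differentiable at any point of the optimal trajectory. The modes on the two sides of the guard would give $\dot\lambda_1=1$ or $\dot\lambda_1=-1$, whereas $\dot\lambda_1=0$. The convex hull in lemma \ref{lem:gradient} therefore cannot be replaced by the choice of one adjacent cell.

\section{Conclusion}
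We have proved the hybrid maximum principle of \cite{DR}, with its two necessary corrections, from Ekeland's principle and elementary integration theory. The penalty (\ref{penalty}) gives an explicit, normalized adjoint vector, and inequality (\ref{key}) gives its compactness, the minimum condition and the adjoint inclusion. The same argument yields $\lambda^0=1$ for calm problems and the adjoint equation along affine feedbacks.

The transitions play no role because interpolation makes $f_h$ Lipschitz across the guards. Automata with resets or with discontinuous fields, whose adjoint vectors may jump, are not covered.

\appendix

\section{Proof of Ekeland's principle}\label{apdx}
We recall the standard proof of lemma \ref{lem:ekeland}. For $\xi\in\mathcal M$, the set
$$S(\xi)=\{\xi'\in\mathcal M~;~\Phi(\xi')+\delta\,d(\xi',\xi)\leq\Phi(\xi)\}$$
is closed and contains $\xi$. By the triangle inequality, $\xi'\in S(\xi)$ implies $S(\xi')\subset S(\xi)$. Starting from $\xi_0=\bar\xi$, choose $\xi_{j+1}\in S(\xi_j)$ with $\Phi(\xi_{j+1})\leq\inf_{S(\xi_j)}\Phi+2^{-j}$. Every $\xi'\in S(\xi_{j+1})$ then satisfies
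$$\delta\,d(\xi',\xi_{j+1})\leq\Phi(\xi_{j+1})-\Phi(\xi')\leq2^{-j}.$$
The closed sets $S(\xi_j)$ are nested and their diameters tend to $0$, so their intersection is a single point $\xi$. It satisfies $\xi\in S(\bar\xi)$ and $S(\xi)=\{\xi\}$, which give the two required inequalities.\hfill$\Box$

\end{document}
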